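# WHICH SIGNALS LET RATIONAL LEARNING LEAD TO EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Lehrer showed that Bayesian players with truth-compatible beliefs come to play Nash equilibrium in discounted repeated games with perfect monitoring. This paper determines the finite monitoring structures under which two such players reach equilibrium. The joint law of their actions and signals approaches correlated equilibrium play, for all payoffs and compatible beliefs, if and only if signals identify actions statistically and the matrix of signal probabilities is *separable* or *spanning*. In the first case play approaches Nash equilibrium play. In the second the actual strategies become optimal against each other. Every other structure, hence almost every structure, admits a permanent failure at every discount factor, even when beliefs contain a grain of truth. Exact conditions are also given for any number of players when signal supports do not move and beliefs may be correlated, and for two-player stochastic games with observed actions and hidden states.

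KEYWORDS: Repeated games, rational learning, imperfect monitoring, subjective equilibrium, hidden states.

## 1. INTRODUCTION

Kalai and Lehrer (1993a) gave Nash equilibrium a Bayesian foundation. Players optimize against subjective beliefs that are compatible with the truth. Their forecasts become accurate, and their play comes to resemble an equilibrium. The first conclusion is statistical and holds for whatever the players observe. The second uses perfect monitoring. A player may be wrong forever about what would follow a deviation. But everyone would see that deviation, so his opponents' strategies can be rewritten to match his belief without changing the play.

Firms, partners and employers seldom see one another's actions. Kalai and Lehrer show in their Section 7.4 that some assumption on monitoring is needed, and in Section 7.5 they ask what happens when the states of a stochastic game are hidden. A natural guess is that it suffices for signals to identify actions statistically. This guess is false, and the purpose of this paper is to find the exact condition.

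Consider two players with finitely many actions and signals, and at least two actions each. Arrange the signal probabilities in a matrix $\Pi$, with a row for each action-signal pair of player 1 and a column for each such pair of player 2. The main result is that learning leads to equilibrium for all payoffs if and only if actions are identified and one of the following holds.

1. *$\Pi$ is separable.* It is block diagonal, with positive blocks of rank one. Wrong beliefs may persist, but they concern only deviations that would be publicly exposed.

2. *$\Pi$ is spanning.* The rows belonging to any one action of player 1 span all rows, and likewise for the columns. A player who predicts the consequences of what he does must then also predict the consequences of what he does not do.

No combination of the two mechanisms works. Outside these classes a player can forgo a gain forever, and no rewriting of his opponent's strategy off the path removes the gain. The conclusion concerns the joint law of actions and signals. Example 2.4 shows, with more players, that the failure can also reach payoffs.

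The closest earlier work is Kalai and Lehrer (1995), where learning with imperfect observation leads to *subjective* equilibrium. Sufficient conditions for such equilibria to be objective ones appear in Kalai and Lehrer (1993b), Fudenberg and Levine (1993), Azrieli (2009), and Battigalli et al. (2015). Spanning is a dynamic counterpart of the requirement in the last two papers that feedback be independent of one's own action. Separability includes the product structures of Fudenberg, Levine, and Maskin (1994), and its treatment below adapts the argument of Kalai and Lehrer. Cripps, Mailath, and Samuelson (2004, 2007) obtain convergence under imperfect monitoring in reputation models. Wyeth et al. (2025) obtain it in unknown environments for agents who use Thompson sampling instead of maximizing expected utility. I know of no earlier necessary and sufficient condition on monitoring.

Section 2 gives examples, and Sections 3 and 4 give the model and results. Sections 5 and 6 prove sufficiency and necessity. Section 7 treats hidden states, and Section 8 records the limits of the results.

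## 2. EXAMPLES AND ELABORATION

### Example 2.1: *Small Errors*

Under perfect monitoring each action profile is a $1\times1$ block, so $\Pi$ is separable. Now let each player have two actions and misread the other's action with probability $\varepsilon\in(0,1/2)$, independently. Then $\Pi$ is a positive $4\times4$ matrix of rank four, and each action has only two rows. It is neither separable nor spanning, however small $\varepsilon$ is.

### Example 2.2: *A Public Signal*

Two partners choose efforts $a_i\in\{0,1\}$, and their project publicly succeeds with probability $(1+a_1+a_2)/4$. Each partner's effort is identified. The block of $\Pi$ belonging to success has rank two, and each action contributes one row to it. Learning can therefore fail. The reason is that a player may condition on her own unobserved action, as in Kandori and Obara (2006), and her partner cannot learn how she does so.

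### Example 2.3: *More Information Can Hurt*

Each action $a_i$ independently generates an output $o_i$ with law $F_i(\cdot\mid a_i)$. Each player privately sees $o=(o_1,o_2)$ through an independent channel $K_i$. Suppose the four stochastic matrices are positive and have linearly independent rows. Then

$$\Pi(a_1,y_1;a_2,y_2)=\sum_o F_1(o_1\mid a_1)K_1(y_1\mid o)\,F_2(o_2\mid a_2)K_2(y_2\mid o).$$

For every $a_1$, the rows span the space generated by the functions $F_2(o_2\mid a_2)K_2(y_2\mid o)$, one for each $o$. The same holds for the columns. So this structure is spanning, and learning leads to equilibrium.

Suppose the players are *also* shown each other's actions. Then $\Pi$ splits into blocks of rank greater than one, and rows of different actions have disjoint supports. Learning can now fail.

### Example 2.4: *Seven Workers*

Seven workers each work or shirk, and a manager pays or withholds a common bonus of 1. Work costs $1/7$. The manager's payoff is the number who work. All discount factors are $1/2$. Each player receives an independent private signal of each other player's action, correct with probability $2/3$.

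The manager actually pays with probability $2/3$, independently across dates. Each worker gives this hypothesis probability $1/20$. With probability $19/20$ he believes that, after a first payment made with probability $2/3$, she pays exactly when her latest signal *about him* is good. All other beliefs are correct.

While he works, the two hypotheses generate the same observations. Starting to shirk loses at least $1/6-1/7=1/42$ under the false hypothesis and gains at most $2/7$ under the true one. So everyone works forever, and the manager's strategy is optimal.

No correlated equilibrium has everyone working forever. Suppose one did. Let $X\in[0,1]$ be the discounted sum of the bonuses after the first date. Let $\ell_i$ be the likelihood ratio, shirking against working, of the manager's first signal about worker $i$. The $\ell_i$ are independent, with mean 1 and variance $1/2$. All signals occur on the path, so a single shirk does not stop the others from working. Deterring it requires $E[X(1-\ell_i)]\ge1/7$. Bessel's inequality then gives $\operatorname{Var}X\ge 2/7>1/4$, which is impossible.

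Thus the manager earns more than in any equilibrium. The bound is of the kind used by Al-Najjar and Smorodinsky (2000) to limit the number of pivotal players.

## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *The Repeated Game*

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ with at least two elements, a finite signal set $Y_i$, a payoff function $u_i:A\to\mathbb R$, and a discount factor $\lambda_i\in(0,1)$. After the action profile $a$, signals are drawn from $\pi(\cdot\mid a)$, with marginals $\pi_i$. Player $i$ knows $\pi$, $u_i$ and $\lambda_i$. He sees only his *observation* $z_i=(a_i,y_i)$, so any payoff he sees is part of his signal.

Let $Z_i$ be the set of observations that can occur, and write $\Pi(z)=\pi(y\mid a)$. A *play path* is an infinite sequence of observation profiles. Pure strategies form a compact metrizable space, and the normalized discounted payoff $U_i$ is continuous on profiles of them. Mixed and behavior strategies are used interchangeably, by Kuhn's theorem (Aumann (1964)).

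### 3.2. *Behavior and Beliefs*

The players use independent strategies $\sigma_i$, which induce a law $P$ on play paths. A *belief* of player $i$ is a distribution over his opponents' strategy profiles. It is *independent* if it is a product. His belief and $\sigma_i$ induce a law $P^i$.

DEFINITION 1: Strategies and beliefs form a *learning process* if, for every $i$:

(i) $\sigma_i$ is a best response to his belief;

(ii) the law of his observations under $P$ is absolutely continuous with respect to their law under $P^i$.

The process has a *grain of truth* if each belief is a mixture that gives positive weight to $\sigma_{-i}$. This implies (ii).

By (i) and (ii), $\sigma_i$ remains subjectively optimal after every history of player $i$ that has positive probability under $P$. Let $D^i_t$ be the total variation distance between the laws of his future observations under $P$ and $P^i$, given his history at date $t$. The merging theorem of Blackwell and Dubins (1962) states that, under (ii),

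$$D^i_t\to0\qquad P\text{-almost surely}.\tag{1}$$

### 3.3. *Equilibrium Play*

For laws on play paths, let $d(\nu,\nu')$ be the sum over $\ell\ge1$ of $2^{-\ell}$ times the total variation distance on the first $\ell$ dates.

A *correlated equilibrium* is a distribution $m$ over pure strategy profiles of the repeated game such that

$$\int\zeta(s_i)\,[U_i(s_i',s_{-i})-U_i(s)]\,dm\le0\tag{2}$$

for every $i$, every pure strategy $s_i'$, and every continuous $\zeta\ge0$. Let $\mathcal E$ be the set of laws of play induced by correlated equilibria. It is compact and convex. Let $\mathcal N\subseteq\mathcal E$ be the set of laws induced by Nash equilibria.

DEFINITION 2: Let $\nu_t$ be the law under $P$ of the play from date $t$ on. The process *leads to equilibrium* if $d(\nu_t,\mathcal E)\to0$.

Correlation has to be allowed because private histories correlate later play even when all beliefs are correct (Lehrer (1991)).

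### 3.4. *Conditions on Monitoring*

A *row* of player $i$ is the function $\Pi(z_i,\cdot)$ of $z_{-i}$, for some $z_i\in Z_i$. It is an *$a_i$-row* if the action in $z_i$ is $a_i$. A profile $z_{-i}$ is *reachable under $a_i$* if some $a_i$-row is positive there.

DEFINITION 3: The structure $\pi$ is

(i) *identified* if, for each $i$ and $a_i$, the distributions $\pi_i(\cdot\mid a_i,a_{-i})$, $a_{-i}\in A_{-i}$, are linearly independent;

(ii) *separable* if there are labels $c_i(z_i)$ and positive numbers $k_i(z_i)$ such that $\Pi(z)=\prod_ik_i(z_i)$ when all the labels agree, and $\Pi(z)=0$ otherwise;

(iii) *spanning* if, for each $i$, the linear span of the $a_i$-rows does not depend on $a_i$.

It has *non-moving support* if, for each $i$, the set of profiles reachable under $a_i$ does not depend on $a_i$.

Under separability the common label is a public signal. The sequence of past labels is called the *public history*.

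## 4. STATEMENT OF THE MAIN RESULTS

THEOREM 1: *Let $n=2$, and fix $\pi$ and the discount factors. The following are equivalent.*

(a) *For all payoffs, every learning process leads to equilibrium.*

(b) *For all payoffs, every learning process with a grain of truth leads to equilibrium.*

(c) *$\pi$ is identified, and it is separable or spanning.*

Sufficiency holds for any number of players, with stronger conclusions. Define player $i$'s *true regret* at date $t$ as the most he could gain by changing his continuation strategy, given his own history and the strategies his opponents actually use.

THEOREM 2: *Let $\pi$ be identified, and consider a learning process.*

(a) *If $\pi$ is separable and beliefs are independent, then the conditional law of future play given the public history approaches $\mathcal N$ almost surely.*

(b) *If $\pi$ is spanning, then every player's true regret tends to zero almost surely.*

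*In both cases the process leads to equilibrium.*

Part (b) says more than can be said under perfect monitoring, where a player may keep a large true regret forever.

THEOREM 3: *Let $n$ be arbitrary, let $\pi$ have non-moving support, and fix the discount factors. Allow beliefs to be correlated. Every learning process leads to equilibrium, for all payoffs, if and only if $\pi$ is identified and spanning. The same holds if attention is restricted to processes with a grain of truth.*

COROLLARY 1: *For two players and fixed action and signal sets, the structures that satisfy Theorem 1(c) lie in a closed set of Lebesgue measure zero.*

COROLLARY 2: *Let $n$ players observe one public signal $y$, with $\pi(y\mid a)>0$ always, and let $\pi$ be identified. Every learning process with independent beliefs leads to equilibrium, for all payoffs, if and only if $\pi(y\mid a)=\prod_ik_i(a_i,y)$ for some functions $k_i$.*

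## 5. BAYESIAN LEARNING

For a sequence $w$ of observations of player $i$, let $\sigma_i[w]$ be the product of the probabilities that $\sigma_i$ gives to the actions in $w$.

### 5.1. *Separable Monitoring*

Private histories $w_1,\dots,w_n$ with a common public history $h$ have joint probability

$$\prod_j\Big(\sigma_j[w_j]\prod_{z_j\text{ in }w_j}k_j(z_j)\Big).\tag{3}$$

So they are independent given $h$, and the conditional law of $w_j$ depends only on $\sigma_j$. Let $\bar\sigma_j(h)$ be the resulting distribution of $j$'s next action, his *public marginal*. It is chosen arbitrarily where it is undefined. By (3), a player's decision problem depends on his opponents' strategies only through their public marginals.

Let $K_j(a_j,c)$ be the sum of $k_j(a_j,y_j)$ over observations with label $c$. After $h$, the next label is $c$ with probability

$$\prod_j\Big(\sum_{a_j}\bar\sigma_j(h)(a_j)K_j(a_j,c)\Big).\tag{4}$$

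LEMMA 1: *Let $\pi$ be identified and separable. Let $x,x^1,\dots,x^n$ be profiles of independent mixed strategies with $x^i_i=x_i$. Suppose that, for each $i$, $x_i$ is a best response to $x^i_{-i}$, and that $x$ and $x^i$ induce the same law of $i$'s observations. Then the law of play under $x$ belongs to $\mathcal N$.*

PROOF: Call a public history *regular* if it has positive probability under $x$. At a regular $h$, condition on an action that $i$ uses there. His next signal has the same law under $x$ and $x^i$. Identification gives $\bar x_j(h)=\bar x^i_j(h)$ for all $j\ne i$.

Define $x^*$ to follow $x$ while the public history is regular. When it first ceases to be regular, some factor in (4) is zero. If only player $i$'s factor is zero, each $j\ne i$ follows the public strategy $\bar x^i_j$ from then on. All remaining choices are arbitrary.

The profiles $x^*$ and $x$ induce the same play. If $i$ alone deviates and an irregular history results, the other players' factors are positive, so his is the only zero factor. Whatever he does, he therefore faces the public marginals $\bar x^i_{-i}$. Against these $x_i$ is optimal. Hence $x^*$ is a Nash equilibrium. *Q.E.D.*

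PROOF OF THEOREM 2(a): Given the public history at $t$, let $x_j(t)$ be the mixed strategy that draws $j$'s private history from its conditional law and then continues as $\sigma_j$ does. Define $x^i_j(t)$ in the same way from $i$'s belief, with $x^i_i(t)=x_i(t)$. By (3), $x(t)$ induces the conditional law of future play, and $x_i(t)$ is a best response to $x^i_{-i}(t)$.

Player $i$'s private history has the same conditional law under $P$ and $P^i$. So the laws of his observations under $x(t)$ and $x^i(t)$ differ by at most $E[D^i_t\mid\text{public history at }t]$. This tends to zero almost surely, by (1) and Hunt's lemma: if bounded variables tend to zero almost surely, so do their conditional expectations along a filtration.

Fix a path on which this holds for all $i$. By compactness, every subsequence of dates has a further subsequence along which all these mixed strategies converge weakly. By continuity the limits satisfy Lemma 1. Thus every limit point of the conditional law of play lies in $\mathcal N$.

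Finally, $d(\cdot,\mathcal E)$ is bounded and convex. Taking expectations gives $d(\nu_t,\mathcal E)\to0$. *Q.E.D.*

### 5.2. *Spanning Monitoring*

The idea is to write each counterfactual probability as a signed combination of observed probabilities. Similar linear algebra is used by Crémer and McLean (1988) and in predictive state representations (Littman, Sutton, and Singh (2001)).

PROOF OF THEOREM 2(b): Fix $i$. By spanning there are coefficients $\kappa$ such that, for every $z'\in Z_i$ and every action $a_i$,

$$\Pi(z',\cdot)=\sum_{y_i}\kappa(z'\mid a_i,y_i)\,\Pi(a_i,y_i;\cdot).\tag{5}$$

Let $C$ bound their absolute values.

Fix a history of player $i$ at date $t$ with positive probability, and write $\sigma$ for his continuation strategy. For a sequence $w=(z^1,\dots,z^\ell)$ of further observations, let $Q(w)$ be the true probability of its signals if he takes its actions. Then

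$$Q(w)=\sum_{w_{-i}}q(w_{-i})\prod_{m=1}^{\ell}\Pi(z^m,z^m_{-i}).$$

Here $q(w_{-i})$ is the probability that the opponents take the actions in $w_{-i}$ when given its signals, averaged over their past histories. It does not depend on $w$.

For every sequence $w'=(z'^1,\dots,z'^\ell)$,

$$Q(w')=\sum_w\sigma[w]\,Q(w)\prod_{m=1}^{\ell}\kappa(z'^m\mid z^m).\tag{6}$$

To check this, fix $w_{-i}$ and sum over the last signal in $w$. By (5), the last factors become $\Pi(z'^\ell,z^\ell_{-i})$, whichever action was taken. The probabilities of the last action then sum to one. Repeat this for dates $\ell-1,\dots,1$.

The same identity holds for the probabilities $\tilde Q$ computed from $i$'s belief. Now $\sigma[w]Q(w)$ and $\sigma[w]\tilde Q(w)$ are the true and subjective probabilities of observing $w$. Hence

$$|Q(w')-\tilde Q(w')|\le2C^\ell D^i_t\qquad\text{for every }w'.$$

By identification there is a function $r_i$ on $Z_i$ with $\sum_{y_i}\pi_i(y_i\mid a)r_i(a_i,y_i)=u_i(a)$ for all $a$. The expected payoff of any strategy over $\ell$ dates is therefore linear in $Q$, with uniformly bounded coefficients. So the true and subjective payoffs of *every* continuation strategy differ by at most

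$$C_\ell D^i_t+2\lambda_i^\ell\|u_i\|_\infty,$$

where $C_\ell$ does not depend on the strategy or the history. Since $\sigma$ is subjectively optimal, true regret is at most twice this amount. Let $t$ and then $\ell$ tend to infinity.

For the last assertion, let $m_t$ be the joint law of the players' pure continuation strategies at $t$. Given his history, a player's own draw is independent of the others' strategies. So $m_t$ satisfies (2) up to $\|\zeta\|_\infty$ times his expected true regret. Every weak limit of the $m_t$ is thus a correlated equilibrium. *Q.E.D.*

## 6. ERRORS THAT ARE NEVER CORRECTED

### 6.1. *Blocks*

In this section player 1's opponents have constant payoffs and correct beliefs. Time is divided into blocks of equal finite length. For a strategy $x$ of one block, $x^\infty$ restarts $x$ independently in every block.

LEMMA 2: *Let $\sigma$ be an independent block strategy profile of the opponents, let $\tau$ be a possibly correlated one, and let $s$ be a pure block strategy of player 1. Suppose:*

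(i) *$s$ is optimal against $\tau$.*

(ii) *Every pure block strategy that is optimal against $\tau$ gives player 1 the same law of observations against $\sigma$ as against $\tau$, and earns as much against $\sigma$ as $s$ does.*

(iii) *Whenever $(s^\infty,x)$ induces the same play as $(s^\infty,\sigma^\infty)$, for a possibly correlated $x$, player 1 can earn more than $U_1(s^\infty,\sigma^\infty)$ against $x$.*

*Then, for small $\gamma>0$, the strategies $(s^\infty,\sigma^\infty)$ and the belief $\gamma\sigma^\infty+(1-\gamma)\tau^\infty$ form a learning process with a grain of truth that does not lead to equilibrium.*

PROOF: There are finitely many pure block strategies. So those that are not optimal against $\tau$ lose at least some $\Delta>0$ against it. Let $M$ be the range of $u_1$.

Take any pure strategy of the infinite game. Let $N$ be the starting date of the first block in which it selects a block strategy that is not optimal against $\tau$. By (ii), $N$ has the same law under both hypotheses, and earlier blocks earn what $s$ earns. From $N$ on, relative to $s^\infty$, the strategy loses at least $\Delta$ against $\tau^\infty$ and gains at most $M$ against $\sigma^\infty$. Its subjective gain is at most

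$$E[\lambda_1^N]\,\big(\gamma M-(1-\gamma)\Delta\big),$$

which is nonpositive for small $\gamma$. Hence $s^\infty$ is a best response to the belief.

At the start of every block, $\nu_t=\nu_0$. Suppose a correlated equilibrium $m$ induces $\nu_0$, and let $x$ be its marginal on the opponents' strategies. Under $m$, player 1's actions almost surely agree with the pure strategy $s^\infty$. So $(s^\infty,x)$ also induces $\nu_0$. Now (iii) contradicts (2) with $\zeta=1$. Since $\mathcal E$ is closed, $d(\nu_0,\mathcal E)>0$. *Q.E.D.*

Any $x$ as in (iii) agrees with $\sigma^\infty$ at those histories of the opponents that have positive probability under $(s^\infty,\sigma^\infty)$. Call them *on path*.

The constructions below give successive dates of a block the relative weights $1,\delta,\delta^2,\dots$, with $\delta$ small. This can be arranged for any $\lambda_1$. Follow each date by $k-1$ *idle dates*, so that $\delta=\lambda_1^k$. On an idle date the opponents play fixed actions and disregard their signals. Player 1 plays a fixed best reply, both under $s$ and in the deviations considered below.

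Idle dates tell him nothing about the other dates, and they keep on-path histories on path. In the two-player constructions the idle action, called $b$, minimizes $u_1(\alpha,\cdot)$ for every action $\alpha$. Changes off the path therefore cannot lower his idle payoffs. Idle dates can thus be omitted from all the comparisons that follow.

### 6.2. *The Need for Identification*

Suppose identification fails for player 1 at action $a$. Then some nonzero $v$ satisfies $\sum_{a_{-1}}v(a_{-1})\pi_1(\cdot\mid a,a_{-1})=0$. Summing over signals shows that the entries of $v$ sum to zero.

Use blocks of one date. Let $\sigma$ be uniform, and let $\tau=\sigma+\varepsilon v$ for small $\varepsilon>0$. Put $u_1(a,\cdot)=v-\varepsilon\|v\|_2^2/2$, and let all other actions pay zero.

Against $\tau$, the unique optimal action is $a$, and it cannot distinguish the hypotheses. Against $\sigma$ it earns a negative amount, while zero can be guaranteed. Lemma 2 applies.

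### 6.3. *Two Cases*

Let $n=2$, and suppose $\pi$ is identified but neither separable nor spanning. Name the players so that spanning fails for player 1. For a row $r$ and a vector $\phi$ on $Z_2$, write $r\phi$ for their inner product.

LEMMA 3: *At least one of the following holds.*

(A) *There are an action $a$, a row $L$, and a vector $\phi$ supported on the columns reachable under $a$, such that $L\phi\ne0$ and $r\phi=0$ for every $a$-row $r$.*

(B) *Some column is unreachable under some action of player 1. In addition, there are two rows $H,L$ of one action and a vector $\psi$, supported on the support of $H$, with $H\psi=0<L\psi$.*

PROOF: Suppose (A) fails. Then, for every $a$, the restriction of any row to the columns reachable under $a$ is a linear combination of $a$-rows. If every column were reachable under every action, spanning would hold for player 1. This proves the first assertion of (B).

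There are rows $H,L'$ such that the restriction of $L'$ to $J=\operatorname{supp}H$ is not a multiple of $H$. Otherwise any two rows with overlapping supports would have equal supports and be proportional, and $\Pi$ would be separable.

Let $a$ be the action of $H$. On $J$, the row $L'$ is a combination of $a$-rows. So some $a$-row $L$ is not a multiple of $H$ on $J$, and a suitable $\psi$ exists. *Q.E.D.*

### 6.4. *Case (A): An Untried Action*

Let $a'$ be the action of $L$. It differs from $a$. Choose a column $j$ with $\phi(j)\ne0$ and $L(j)>0$. Let $b$ be player 2's action in that column, and let $b^+$ be another of her actions. Fix $0<p<L(j)/2$ and a fully mixed action $\xi$ with $\xi(b^+)=p$ and $\xi(b)\ge1/2$.

For a function $R$ on $Z_2$, write

$$\langle r,R\rangle=\sum_{z_2=(a_2,y_2)}r(z_2)\,\xi(a_2)\,R(z_2).$$

Let $I_a$ be the indicator of the columns reachable under $a$, and put

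$$R_\varepsilon=\frac{p\langle L,1\rangle}{\langle L,I_a\rangle}\,I_a+\varepsilon\,\frac{\phi}{\xi}.$$

The coefficient of $I_a$ lies in $(0,1)$. So $R_\varepsilon$ takes values in $[0,1]$ for small $|\varepsilon|$. Moreover,

$$\langle r,R_\varepsilon\rangle=\langle r,R_0\rangle+\varepsilon\,r\phi,\qquad \langle L,R_0\rangle=p\langle L,1\rangle.\tag{7}$$

A block has two dates. Player 2 first plays $\xi$. After observing $z_2$, she plays $b^+$ with probability $R_\varepsilon(z_2)$ and $b$ otherwise. Let $G$ be the indicator of $b^+$, and set

$$u_1(a,\cdot)=G,\qquad u_1(a',\cdot)=2G-p-\theta,\qquad u_1(\alpha,\cdot)=-2\ \text{ for other }\alpha.\tag{8}$$

When $\theta=0$, the best expected payoff at the second date after the opening action $\alpha$ is

$$W(\alpha,\varepsilon)=\sum_{\alpha\text{-rows }r}\max\{\langle r,R_\varepsilon\rangle,\ \langle r,2R_\varepsilon-p\rangle\}.$$

By (7), $W(a,\cdot)$ is constant. The function $W(a',\cdot)$ is a sum of convex terms, and the term for $L$ has a kink at zero. Hence some small $\varepsilon$, of one sign or the other, gives $W(a',\varepsilon)>W(a',0)$.

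Let $\sigma$ use this $R_\varepsilon$, and let $\tau$ use $R_0$. Write $W_\sigma$ and $W_\tau$ for the corresponding values. Then

$$W_\sigma(a)=W_\tau(a),\qquad \Gamma:=W_\sigma(a')-W_\tau(a')>0.\tag{9}$$

Choose $\theta=\delta\,[W_\tau(a')-W_\tau(a)+\Gamma/2]$. This changes second-date values by $O(\delta)$. The advantage of opening with $a'$ rather than $a$ is therefore

$$-\delta\Gamma/2+O(\delta^2)\ \text{ against }\tau,\qquad \delta\Gamma/2+O(\delta^2)\ \text{ against }\sigma.\tag{10}$$

For small $\delta$, every optimal block strategy against $\tau$ opens with $a$. Let $s$ be one of them. After $a$, by (7), both hypotheses give the same conditional probability of $b^+$. This proves (i) and (ii) of Lemma 2.

For (iii), let player 1 open with $a'$ and then use his best reply to $\sigma$. At columns reachable under $a$, player 2 is on path and follows $\sigma$. At other columns $\sigma$ already plays $b$, which is worst for him, so no change there can hurt him. By (10) he gains at least $\delta\Gamma/2-O(\delta^2)$ in the first block. All later blocks together cost at most $O(\delta^2)$. Lemma 2 applies.

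### 6.5. *Case (B): An Action Tried After the Wrong Signal*

Here some action leaves a trace that another action never leaves. The construction has player 1 take such an action after $H$, so that the trace occurs on path. He never learns that it would pay after $L$.

Let $a$ be the action of $H$ and $L$, and let $J=\operatorname{supp}H$. Scale $\psi$ so that $|\psi|\le1/4$. Let $z^*=(b,y^*)$ be a column that is unreachable under some action, and put $p(\alpha)=\pi_2(y^*\mid\alpha,b)$. The minimum of $p$ is zero, and its maximum $\bar p$ is positive.

Choose $b^+\ne b$, and set

$$u_1(\alpha,a_2)=\mathbf 1\{a_2=b^+\}\,\big(1+\mathbf 1\{\alpha=a\}\big).$$

A block has four dates. Player 2 mixes uniformly at the first and plays $b$ at the next two. Call her observations $z^1,z^2,z^3$. At the fourth date she plays $b^+$ with a probability $R(z^1,z^2,z^3)$, and $b$ otherwise.

For an $a$-row $r$, let $\mu(r)=r\psi/\sum_{z_2}r(z_2)$. This is the conditional mean of $\psi(z^1)$ when player 1's first observation is $r$. Thus $\mu(H)=0<\mu(L)$. Choose $\beta>0$ smaller than $|\mu(r)|/2$ whenever $\mu(r)\ne0$.

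By identification for player 2, there is a function $e(z^3)$ whose mean is $1$ if player 1 plays $a$ at the third date and $-1$ otherwise. Let $I=\mathbf 1\{z^2=z^*\}$, and put

$$T=\psi(z^1)\,(1-I/2)\,e(z^3)+\beta I,\qquad B=\max|T|.$$

The two hypotheses use

$$R_\tau=\tfrac12\mathbf 1_J(z^1)+\eta\,(T+B),\qquad R_\sigma=R_\tau+\psi(z^1)\,I.$$

Choose $\eta>0$ with $2\eta B<\min\{1/4,\ \mu(L)\bar p\}$. Both expressions then lie in $[0,1]$.

*Optimal play against $\tau$.* For small $\delta$, player 1 opens with $a$, his unique best reply to the uniform action. The action $a$ is also optimal at the fourth date. At the middle dates he therefore maximizes $E[T]$.

Given his observations, $z^1,z^2,z^3$ are independent. Also $1-I/2>0$. So at the third date he matches the mean of $e$ to the sign of $\mu(r)$. The second-date action $\alpha$ is then worth

$$|\mu(r)|\,\big(1-p(\alpha)/2\big)+\beta\,p(\alpha).$$

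Consequently every optimal strategy has $p(\alpha)=0$ when $\mu(r)\ne0$, and $p(\alpha)=\bar p$ when $\mu(r)=0$. Choose an optimal $s$ whose middle actions depend only on his first observation and whose last action is $a$.

*Optimal play reveals nothing.* Under any optimal strategy, either $\mu(r)=0$ or $I=0$ almost surely. So $\psi(z^1)I$ has conditional mean zero given his first three observations. His observations and expected payoffs are then the same under both hypotheses. This proves (i) and (ii).

*The gain cannot be removed.* Let him behave after $L$ as $s$ does after $H$, and otherwise follow $s$. If $z^1\in J$, player 2's history through the third date remains on path, since it could have arisen with $H$. She therefore follows $\sigma$. If $z^1\notin J$, he earns at least zero at each remaining date.

Given $L$, the probability of $b^+$ at the fourth date is thus at least

$$\tfrac12\Pr(z^1\in J\mid L)+\mu(L)\bar p.$$

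Under $s$ it is at most $\tfrac12\Pr(z^1\in J\mid L)+2\eta B$. The deviation gains at least a fixed positive multiple of $\delta^3$, and later blocks cost at most $O(\delta^4)$. This proves (iii).

PROOF OF THEOREM 1: Theorem 2 shows that (c) implies (a), and (a) implies (b) trivially. Sections 6.2 to 6.5 show that (b) fails whenever (c) does. *Q.E.D.*

### 6.6. *More Players*

PROOF OF THEOREM 3: Sufficiency is Theorem 2(b), and identification is necessary by Section 6.2. Suppose spanning fails for player 1. Choose an action $a$, a row $L$ of an action $a'$, and a function $\phi$ of $z_{-1}$, such that $L\phi\ne0$ and $r\phi=0$ for all $a$-rows. The construction of Section 6.4 must be changed so that the true strategies are independent.

For $j\ne1$, choose a map $\chi_j$ from $A_j$ onto $\{-1,1\}$, and let $G=\prod_j\chi_j(a_j)$. At the first date, opponent $j$ uses a fully mixed action under which $\chi_j$ has mean $1/2$. Let $\xi$ be the product of these actions, and define $\langle r,R\rangle$ as before. The mean of $G$ is $p=2^{1-n}$. Use the payoffs (8).

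At the second date, under $\sigma$, opponent $j$ mixes two fixed actions of opposite signs, with mean sign $g_j(z_j)\in(0,1)$. Put $R=\prod_jg_j$ and $\mu(r)=\langle r,R\rangle/\langle r,1\rangle$.

Product functions span all functions. So, for nonproportional rows, $\mu(r)-\mu(r')$ is a nonzero polynomial in the numbers $g_j(z_j)$. Choose these numbers in $(1/2,1)$ so that none of these polynomials vanishes. Then every $\mu(r)$ exceeds $p$.

Now scale $g_2$ down toward zero. The classes of proportional $a'$-rows cross the level $p$ one at a time. When the class of $L$ crosses, the sum

$$S=\sum_{a'\text{-rows }r}\big(1+\mathbf 1\{\mu(r)>p\}\big)\,r\phi$$

changes. Fix a scale at which $S\ne0$ and no $a'$-row has $\mu(r)=p$.

Define $\tau$ by adding $\varepsilon\,2^{1-n}(\phi/\xi)(z_{-1})\,G$ to the probability of each second-date sign vector. For small $|\varepsilon|$, this is a mixture of independent strategies. Indeed, $\sigma$ is a mixture of independent strategies in which uniform signs have positive weight. Replace part of that weight by the following procedure:

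1. Draw $\hat z$ with probability proportional to $|(\phi/\xi)(\hat z)|$.
2. Draw signs uniformly, subject to their product being the sign of $\varepsilon\phi(\hat z)$.
3. Opponent $j$ uses her drawn sign if $z_j=\hat z_j$, and an independent uniform sign otherwise.

The resulting signs are uniform unless $z_{-1}=\hat z$. So this replacement adds a term of exactly the required form.

After the opening $a$, the added term has conditional mean zero, and player 1's observations have the same law under both hypotheses. The second-date value of opening with $a'$ has derivative $S$ in $\varepsilon$ at zero. Choose a small $\varepsilon$ with $\varepsilon S<0$. Then (9) holds, and the same choice of $\theta$ gives (10), and with it conditions (i) and (ii).

By non-moving support, no deviation takes the opponents off path. So (10) also gives (iii), and Lemma 2 applies. *Q.E.D.*

PROOF OF COROLLARY 1: Assume $|Y_1|\le|Y_2|$. If $|Y_1|=1$, no structure is identified. Otherwise, a strictly positive $\Pi$ that is separable or spanning has rank at most $|Y_1|$.

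Take distinct probability matrices $M,M'$ on $Y_1\times Y_2$, with $M$ of rank $|Y_1|$. The array $\begin{pmatrix}M&M\\M&M'\end{pmatrix}$ can occur within $\Pi$, and its rank is $|Y_1|+\operatorname{rank}(M'-M)$. So some minor of order $|Y_1|+1$ is a nonzero polynomial on the set of structures. Its zeros, together with the structures that have a zero entry, form a closed null set. *Q.E.D.*

PROOF OF COROLLARY 2: The product form is separable, so Theorem 2(a) gives sufficiency.

If the product form fails, some function $\log\pi(y\mid\cdot)$ is not additive. It then has a nonzero mixed difference in the actions of two players, with the others' actions fixed. The resulting two-player structure has a positive block of rank at least two, to which each action contributes one row. It is neither separable nor spanning.

Use the counterexample from Theorem 1. Give the remaining players constant payoffs and correct beliefs, and let them repeat their fixed actions. All public histories are on path. In any correlated equilibrium with the same play, they would therefore keep these actions after a deviation by either of the two players. This would give a correlated equilibrium of the two-player game with the forbidden play. *Q.E.D.*

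## 7. STOCHASTIC GAMES WITH HIDDEN STATES

Two players observe each other's actions. A state $\omega$ in a finite set evolves according to a known initial distribution and a known transition law, which may depend on actions. Payoffs are $u_i(\omega,a)$. Before acting, the players privately receive signals drawn from a known law $\rho(y_1,y_2\mid\omega)$. They see nothing else; in particular, payoffs are not separately observed. Learning processes are defined as before.

Call $\rho$ *public up to noise* if there is a label $c$, determined by either player's signal, such that

$$\rho(y_1,y_2\mid\omega)=\rho(c\mid\omega)\,k_1(y_1\mid c)\,k_2(y_2\mid c).$$

In that case the public history consists of past actions and labels.

THEOREM 4: *Fix $\rho$, the action sets and the discount factors.*

(a) *Suppose $\rho$ is public up to noise. For all transitions, payoffs and learning processes, the following holds almost surely. For every $\varepsilon>0$ and all large $t$, the law of future play given the public history is within $\varepsilon$, in the metric $d$, of the play of an $\varepsilon$-Nash equilibrium of the game started from the current posterior.*

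(b) *Otherwise there is a game with independent, uniformly distributed states, and a learning process with a grain of truth, that does not lead to equilibrium.*

PROOF: (a) Given the labels, private signals are independent noise. The posterior over states and the law of the next label therefore depend only on the public history, and not on strategies. The factorization (3) holds with one additional factor for the labels, common to all strategy profiles.

The proof of Lemma 1 now applies. Actions are observed, and a unilateral deviator can first produce an irregular history only by taking an action outside the support of his public marginal.

Repeat the proof of Theorem 2(a), passing also to a subsequence on which the posteriors converge. Every limit of play is Nash equilibrium play for the limiting posterior. Payoffs and laws of play are continuous in the initial distribution, uniformly over strategies. So that equilibrium is an $\varepsilon$-equilibrium, with nearby play, for all nearby posteriors.

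(b) Let states be independent and uniform, and let $M$ be the resulting probability matrix of $(y_1,y_2)$.

Suppose first that $M$ is not block diagonal with positive blocks of rank one. Regard the observed actions and the next date's signals as a monitoring structure. It is identified and not separable. It is not spanning, since rows of different actions have disjoint supports. Theorem 1 gives a counterexample with payoffs independent of the state. The initial signals of a continuation game do not affect this conclusion, since they can be included in the correlation device.

Suppose next that $M$ has this block form. If the conditional law of the state given $(y_1,y_2)$ were constant on each block, $\rho$ would be public up to noise. So, after naming the players suitably, some $\Pr(\omega^*\mid y_1^*,y_2)$ varies with $y_2$ within a block. The signals are independent within that block. Hence there is a function $\phi(y_2)$, with $|\phi|\le1/2$, such that $E[\phi\mid y_1]=0$ for every $y_1$, while

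$$v(y_1):=2E[\phi(y_2)\mathbf 1\{\omega=\omega^*\}\mid y_1]$$

is positive at $y_1^*$.

Under the hypothesis $\sigma^\pm$, player 2 plays $b^+$ with probability $1/2\pm\phi(y_2)$, and $b$ otherwise. Her payoff is constant and her belief is correct. One action $a$ of player 1 pays

$$\mathbf 1\{\omega=\omega^*\}\big(\mathbf 1\{a_2=b^+\}-\mathbf 1\{a_2=b\}\big),$$

and his other actions pay zero. Given $y_1$, the action $a$ is worth $\pm v(y_1)$ under $\sigma^\pm$. No strategy of his distinguishes the two hypotheses.

Let him give probability $2/3$ to $\sigma^+$ and $1/3$ to $\sigma^-$, and let $\sigma^-$ be the truth. Playing $a$ exactly when $v(y_1)>0$ is subjectively optimal. It yields the same negative expected payoff at every date, whereas every equilibrium pays him at least zero. *Q.E.D.*

## 8. REMARKS

### 8.1. *What the Counterexamples Show*

Lemma 2 uses (2) only with $\zeta=1$, so it excludes coarse correlated equilibrium as well. The two-player counterexamples are also Bayesian equilibria in which player 2 has two types, both with constant payoffs. A common prior therefore does not restore convergence in the realized game.

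In Sections 6.4 to 6.6 the opponents are indifferent, and the false hypothesis gives the same payoffs as the true one. These constructions show that the law of actions and signals stays away from equilibrium. They do not show that payoffs do, although this happens in Example 2.4. Classifying the structures that guarantee convergence of payoffs alone remains open.

### 8.2. *The Notion of Closeness*

The metric $d$ expresses closeness over finite horizons, as in Theorem 2* of Kalai and Lehrer (1993a). Closeness to an exact equilibrium over the whole infinite future can fail even under perfect monitoring (Levy (2015)).

### 8.3. *What Is Not Covered*

With three or more players and moving supports, Theorem 2 gives sufficient conditions only. Theorem 4 classifies signal laws over all transition laws, so a particular stochastic game may behave better.

Compatibility of beliefs with the truth is assumed throughout. Nachbar (1997), Foster and Young (2001), and Norman (2022) study when it can be expected. The obstacle found here is separate from theirs, since it arises when every player predicts his own observations perfectly from the first date.

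## REFERENCES

AL-NAJJAR, N., AND R. SMORODINSKY (2000): "Pivotal Players and the Characterization of Influence," *Journal of Economic Theory*, 92, 318–342.

AUMANN, R. J. (1964): "Mixed and Behavior Strategies in Infinite Extensive Games," in *Advances in Game Theory*. Princeton University Press, 627–650.

AZRIELI, Y. (2009): "On Pure Conjectural Equilibrium with Non-Manipulable Information," *International Journal of Game Theory*, 38, 209–219.

BATTIGALLI, P., S. CERREIA-VIOGLIO, F. MACCHERONI, AND M. MARINACCI (2015): "Self-Confirming Equilibrium and Model Uncertainty," *American Economic Review*, 105, 646–677.

BLACKWELL, D., AND L. DUBINS (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

CRÉMER, J., AND R. MCLEAN (1988): "Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions," *Econometrica*, 56, 1247–1257.

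CRIPPS, M., G. MAILATH, AND L. SAMUELSON (2004): "Imperfect Monitoring and Impermanent Reputations," *Econometrica*, 72, 407–432.

——— (2007): "Disappearing Private Reputations in Long-Run Relationships," *Journal of Economic Theory*, 134, 287–316.

FOSTER, D., AND H. P. YOUNG (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 12848–12853.

FUDENBERG, D., AND D. LEVINE (1993): "Self-Confirming Equilibrium," *Econometrica*, 61, 523–545.

FUDENBERG, D., D. LEVINE, AND E. MASKIN (1994): "The Folk Theorem with Imperfect Public Information," *Econometrica*, 62, 997–1039.

KALAI, E., AND E. LEHRER (1993a): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

——— (1993b): "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

——— (1995): "Subjective Games and Equilibria," *Games and Economic Behavior*, 8, 123–163.

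KANDORI, M., AND I. OBARA (2006): "Efficiency in Repeated Games Revisited: The Role of Private Strategies," *Econometrica*, 74, 499–519.

LEHRER, E. (1991): "Internal Correlation in Repeated Games," *International Journal of Game Theory*, 19, 431–456.

LEVY, Y. J. (2015): "Limits to Rational Learning," *Journal of Economic Theory*, 160, 1–23.

LITTMAN, M., R. SUTTON, AND S. SINGH (2001): "Predictive Representations of State," *Advances in Neural Information Processing Systems*, 14.

NACHBAR, J. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

NORMAN, T. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

WYETH, C., M. HUTTER, J. LEIKE, AND J. TAYLOR (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
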